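# When Robust OT Meets Small-Set Expansion: The Computational Price of Median-of-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Median-of-Means (MoM) protects the dual form of the Wasserstein distance against outliers, but it leads to a nonconvex problem that is solved by heuristics. We ask whether any efficient procedure can be as robust. Suppose that the data lie in a subset of $\mathbb R^d$ of diameter $D$, that a fixed fraction $\tau<1/2$ of them are outliers, and that every 1-Lipschitz function has standard deviation at most $\sigma$ under the inlier law. From $2^{O(d)}$ observations, MoM learns this law within $O(\sigma)$, whereas the contaminated empirical measure only guarantees $\tau D$. Under the Unique Small-Set Expansion Hypothesis of Hopkins and Li, we prove that for every $\sigma>0$ and $c<1$, no estimator running in time $2^{O(d)}$ guarantees the error $c\tau D$. In the worst case, leaving the outliers in the sample is therefore optimal among efficient estimators, including the constant. Under the standard Small-Set Expansion Hypothesis, the same threshold holds for confidence bounds, and neither the MoM loss nor the concentration of a Euclidean point cloud can be approximated within any constant factor.

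## 1 Introduction

The Wasserstein distance compares two distributions through all 1-Lipschitz test functions, called critics in generative modeling [2]. The empirical mean of a critic is sensitive to outliers. Staerman, Laforgue, Mozharovskyi and d'Alché-Buc [1] replaced it with a Median-of-Means, and built a robust Wasserstein GAN on this idea. Other robust versions of Optimal Transport (OT) relax the marginal constraints [3, 4, 5] or filter the sample [6, 7].

What can be gained depends on the concentration of the inliers. In high dimension, the fluctuations $\sigma$ of Lipschitz functions are often much smaller than the diameter $D$ of the data. The error caused by outliers can then be reduced from $\tau D$ to $O(\sigma)$, with no dimension factor. Minimum distance estimation achieves this [5], and so does MoM, but neither comes with an efficient algorithm. The spectral filter of [6] is efficient, and its contamination error is of order $\sigma\sqrt{d\tau}$. For *linear* critics, that is, for mean estimation, the dimension factor can be removed in polynomial time [8, 9]. It is natural to hope for the same with Lipschitz critics, especially since the unrobust problem is a linear program.

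This paper gives evidence that it cannot be done. We make three contributions.

- Under the Unique Small-Set Expansion Hypothesis [10], we determine the best error of efficient robust estimators. It is $\tau D$, however small the constant $\sigma$ is. The result holds for the Euclidean cost, and allows time and sample size $2^{O(d)}$.
- Under the standard Small-Set Expansion Hypothesis [11], we obtain the same threshold for confidence bounds. We also show that the MoM loss is inapproximable, even on clean data.
- Both results follow from one unconditional reduction, which turns a graph into a point cloud of logarithmic dimension. Under the standard hypothesis, it also rules out every constant-factor approximation of the spread constant [14], whose approximability was raised by Naor [15].

The closest lower bounds concern other objects. Hopkins and Li [10] introduced the uniqueness hypothesis, and the distinction between certification and estimation that we follow, to study mean estimation below the error $\sqrt\tau$. That problem can be solved by searching over $2^{O(d)}$ directions, and its efficient error already vanishes with $\sigma$. Louis, Raghavendra and Vempala [13] proved hardness of vertex expansion in graphs. Farhadi et al. [16] proved that computing the spread constant of a weighted graph exactly is NP-hard. We know of no earlier gap between efficient and inefficient estimators for the contamination error in the 1-Wasserstein distance.

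## 2 Background and preliminaries

We write $\mu(\phi)=\int\phi\,d\mu$, and $\|\cdot\|$ for the Euclidean norm. The data live in
$$\mathcal K_d=\{x\in[0,\infty)^d:\ \|x\|=1\},\qquad D=\operatorname{diam}(\mathcal K_d)=\sqrt2 .$$

### 2.1 Wasserstein distance and concentration

Let $\mathcal B_L$ be the set of 1-Lipschitz functions on $\mathbb R^d$, and set
$$\mathcal W(\mu,\nu)=\sup_{\phi\in\mathcal B_L}\{\mu(\phi)-\nu(\phi)\},\qquad \sigma(\mu)^2=\sup_{\phi\in\mathcal B_L}\operatorname{Var}_\mu(\phi).$$
By duality, $\mathcal W$ is also the least value of $\mathbb E\|X-Y\|$ over couplings. The quantity $\sigma(\mu)^2$ is the spread constant [14]. On $\mathcal K_d$ one always has $\sigma(\mu)\le D/2$, while the uniform law has $\sigma(\mu)=O(d^{-1/2})$.

Let $w_n(\mu)$ be the expected distance between $\mu$ and the empirical measure of $n$ clean draws. For a law on the unit ball, rounding to an $s$-net gives
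$$w_n(\mu)\le 2s+\sqrt{(3/s)^d/n},\qquad 0<s\le1. \tag{1}$$
Thus $2^{O(d)}$ observations make the sampling error smaller than any given constant.

### 2.2 Median-of-Means

Split a sample $\mathbf X=\{X_1,\dots,X_n\}$ into an odd number $K$ of blocks of equal size. Then $\mathrm{MoM}_{\mathbf X}[\phi]$ is the median of the $K$ block averages of $\phi$.

### 2.3 Small-set expansion

Let $G$ be a regular graph on a set $V$ of $N$ vertices. For $T\subset V$, let $\Phi(T)$ be the probability that one step of the random walk, started uniformly in $T$, leaves $T$. Given $\eta,\delta>0$, with $\delta N$ an integer, we call $G$:

- a **No** instance if $\Phi(T)\ge1-\eta$ for every $T$ of size $\delta N$;
- a **Yes** instance if $\Phi(S)\le\eta$ for some $S$ of size $\delta N$;
- a **Unique Yes** instance if, in addition, $\Phi(T)\ge1-\eta$ for every $T$ of size $\delta N$ disjoint from $S$.

**Hypothesis 1.** *For every $\eta>0$ there is $\delta>0$ such that no randomized polynomial-time algorithm distinguishes No instances from:*

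- *Yes instances* (**SSE**, Raghavendra and Steurer [11]);
- *Unique Yes instances* (**Unique SSE**, Hopkins and Li [10, Hypothesis 1.11]).

The original versions assert NP-hardness, and imply these when $\mathrm{NP}\not\subset\mathrm{BPP}$. Unique SSE is the stronger hypothesis, and it has been studied much less.

## 3 When robustness meets computation

Our lower bounds use a mild case of the $\mathcal O\cup\mathcal I$ framework of [1], with bounded and independent outliers in known proportion.

**Assumption 2.** *The observations are i.i.d. from $P=(1-\tau)\mu+\tau Q$, where $\mu$ and $Q$ are laws on $\mathcal K_d$ and $\tau\in(0,1/2)$ is fixed.*

Smaller proportions are included, since $Q$ may contain a copy of $\mu$. We have $\mathcal W(P,\mu)\le\tau D$. By (1), the empirical measure $\hat P_n$ of $2^{O(d)}$ contaminated observations therefore has error at most $\tau D+\varepsilon$ with high probability, for any fixed $\varepsilon>0$.

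### 3.1 MoM-based estimators

We use the one-sample loss behind the MoMWGAN of [1], with all 1-Lipschitz critics allowed.

**Definition 3.** *The MoM loss of a law $\nu$ is*
$$\mathcal L_{\mathbf X}(\nu)=\sup_{\phi\in\mathcal B_L}\{\mathrm{MoM}_{\mathbf X}[\phi]-\nu(\phi)\}.$$

The bounds of [1] scale with the diameter. The following form scales with $\sigma(\mu)$ and serves as our benchmark. Its proof is the standard argument of [17, 18].

**Proposition 4.** *Let $0<\gamma\le1/2$, and let $\mathbf X$ consist of $n$ draws from $\mu$, of which at most $(1/2-\gamma)K$ have been replaced arbitrarily. With probability at least $1-e^{-\gamma^2K/2}$, for all $\nu$,*
$$|\mathcal L_{\mathbf X}(\nu)-\mathcal W(\mu,\nu)|\le \xi:=4\sigma(\mu)\sqrt{\frac K{\gamma n}}+\frac{32\,w_n(\mu)}\gamma .$$

Suppose that Assumption 2 holds with $\sigma(\mu)\le\sigma\le1$. Take $K=n=2^{O(d)}$ and $\gamma=(1-2\tau)/4$, and minimize $\mathcal L_{\mathbf X}$ over the laws on a $\sigma$-net. With high probability, the minimizer is within
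$$\sigma+2\xi=O\big(\sigma/(1-2\tau)\big)$$
of $\mu$. A median is the maximum, over majorities of blocks, of the smallest block average. Hence $\mathcal L_{\mathbf X}$ is a maximum of at most $2^K$ linear program values, each convex in $\nu$, and this estimator can be computed in time $2^{2^{O(d)}}$.

### 3.2 Computational lower bounds

We call a randomized algorithm *efficient* if it runs in time $2^{O(d)}$, drawing as many observations as this time permits. The implied constant may depend on all fixed parameters. If a finitely supported reference law $\nu$ is part of the input, a factor polynomial in its size is also allowed. The lower bounds only involve rational coordinates with $O(\log d)$ bits.

They all rest on the following statement, which uses no hypothesis. Write $\rho_\mu(x)$ for the distance from $x$ to the support of $\mu$.

**Proposition 5.** *For every $\tau\in(0,1/2)$ and $\varepsilon>0$ there is $\eta>0$ such that the following holds for every fixed $\delta\le2\eta$. A deterministic polynomial-time algorithm maps each regular graph $G$, with $m$ edges and sufficiently many vertices, to the uniform law $P$ on a multiset of $2^{O(d)}$ points of $\mathcal K_d$, where $d=O(\log m)$, so that:*

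1. *If $G$ is a No instance, then $\sigma(P)\le\varepsilon$.*
2. *If $G$ is a Yes instance, then $P=(1-p)\mu+pQ$ with $p\le\tau$ and*
$$\mathcal W(P,\mu)\ge P(\rho_\mu)\ge\tau D-\varepsilon.$$
3. *If $G$ is a Unique Yes instance, this law $\mu$ also satisfies $\sigma(\mu)\le\varepsilon$.*

In the last case, almost every outlier is at almost the largest possible distance from *every* inlier. Our main theorem says that efficient estimators cannot take advantage of this.

**Theorem 6.** *Assume Unique SSE, and fix $\tau\in(0,1/2)$, $\sigma>0$ and $c\in(0,1)$. No efficient algorithm achieves either of the following with probability $2/3$, for all $d$ and all $\mu,Q$ in Assumption 2 with $\sigma(\mu)\le\sigma$.*

1. *Return a finitely supported law $\hat\mu$ such that*
$$\mathcal W(\hat\mu,\mu)\le c\,\tau D .$$
2. *Given any finitely supported law $\nu$ on $\mathcal K_d$, estimate $\mathcal W(\mu,\nu)$ within $c\,\tau D/2$.*

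The first bound is sharp, since $\hat P_n$ achieves every $c>1$. The error of MoM tends to zero with $\sigma$, so the ratio between efficient and inefficient errors is unbounded.

The second bound is sharp as $\tau\to0$. Indeed, the partial transport value $\min\{\mathcal W(\mu',\nu):\mu'\le P/(1-\tau)\}$ is a linear program, and it underestimates $\mathcal W(\mu,\nu)$ by at most $\tau D/(1-\tau)$. Adding half of this amount gives the error $\tau D/(2-2\tau)$, up to sampling error.

Uniqueness is only needed to make the inliers of a Yes instance concentrated. It can be dropped when the algorithm has to guarantee its answer on every input.

**Theorem 7.** *Assume SSE, and fix $\tau\in(0,1/2)$, $\sigma\in(0,D/4)$ and $c\in(0,1)$.*

1. *No efficient algorithm, given the sample and $\nu$, returns a bound $\hat U$ with both of these properties:*
   - *for all $\mu,Q,\nu$, one has $\hat U\ge\mathcal W(\mu,\nu)$ with probability $2/3$;*
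   - *if $\mu=Q=\nu$ and $\sigma(\mu)\le\sigma$, one has $\hat U\le c\,\tau D$ with probability $2/3$.*
2. *No efficient algorithm, given the uniform law $P$ on $2^{O(d)}$ points of $\mathcal K_d$, distinguishes $\sigma(P)\le\sigma$ from $\sigma(P)\ge D/2-\sigma$.*

The first threshold is again sharp, because $\mathcal W(\hat P_n,\nu)+\tau D+\varepsilon$ is a valid bound. With unlimited time, one may instead take
$$\hat U=\sigma+\max\{\mathcal W(\mu',\nu):\mu'\le2\hat P_n\}.$$
This bound is valid for large $n$, since the empirical measure of the inliers is among the candidates. It is $O(\sigma)$ in the second situation, since $\mu'(\phi)\le2\hat P_n(\phi_+)\le 2\sigma+2\mathcal W(\hat P_n,\mu)$ whenever $\phi\in\mathcal B_L$ and $\mu(\phi)=0$.

**Remark 8.** Theorem 6 extends in three directions.

*(a) Running time.* Suppose that the Unique SSE problem is NP-hard, and that SAT on inputs of length $m$ has no randomized algorithm running in time $2^{m^{o(1)}}$. The same proof then excludes time $2^{2^{o(d)}}$. The doubly exponential cost of exact MoM is thus necessary.

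*(b) Light tails.* If $|Y|\le D$ and $\mathbb EY^2\le\sigma^2$, convexity gives $\mathbb E\exp(Y^2/s^2)\le2$ for $s^2=D^2/\log(1+D^2/\sigma^2)$. The theorem therefore persists when all centered critics are sub-Gaussian with an arbitrarily small constant.

*(c) Other orders.* On $\mathcal K_d$ one has $\mathcal W\le\mathcal W_\alpha\le D^{1-1/\alpha}\mathcal W^{1/\alpha}$. The unbounded gap for learning $\mu$ hence holds for every order $1\le\alpha<\infty$.

## 4 Building the hard instances

### 4.1 The reduction

The construction has two stages. The first turns the expansion of small sets into the concentration of all symmetric Lipschitz functions on a product of graphs. It borrows the symmetrized tuples of about $1/\delta$ vertices from [11, 12], and simultaneous moves along paths from [13].

The second stage moves to Euclidean space. A faithful embedding is not available for general graphs, so we represent each tuple by a *random* vector. Neighbouring tuples get laws that can be closely coupled, while inliers and typical outliers get distant supports. We use the $\mathbb Z_2$-homology cover of [20]. That cover has exponential size, so we apply it only to $O(\log m)$ summaries of constant size. Lifting the summaries independently also makes the added randomness concentrate.

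**Sites.** We use a standard fact (see e.g. [21], followed by powering). There is a constant $\Delta_0\ge2$ such that, for every $k$, one can build in time $\operatorname{poly}(k)$ a $\Delta_0$-regular multigraph on $k$ vertices whose walk matrix has all nontrivial eigenvalues in $[-1/4,1/4]$.

Let $k$ be the degree of $G$. The *sites* are its directed edges, $U=V\times[k]$. Let $\mathrm{Rot}$ be the permutation matrix that reverses edges, and let $H$ apply the expander walk to the second coordinate. The zig-zag product [19]
$$Z=H\,\mathrm{Rot}\,H$$
is the walk matrix of a multigraph on $U$ of degree $\Delta=\Delta_0^2$. Adjacency and distance between sites refer to this graph.

**Parameters.** We choose, in this order:

- $\kappa\in(0,1)$, with $\kappa$ and $\sqrt{1-\kappa^2}$ rational, such that $\theta=\sqrt{1-\kappa}$ satisfies $55\theta\le\varepsilon^2$;
- an integer $r\ge\max(2,6/\varepsilon)$ with $\kappa^r\le1/r$, and then $L=r^2$ and $M=8L^3/\tau$;
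- $\eta>0$ with $72M^2\eta\le\theta$, $\ \Delta^r\eta\le1/r$ and $4\eta\le\tau$.

Given $\delta\le2\eta$, let $R$ be the largest integer with $p:=1-(1-\delta)^R\le\tau$. Then $\tau-\delta\le p\le R\delta$ and $e^{-R\delta}\ge1/2$, so
$$p\ge\tau-1/r,\qquad \tau/2\le R\delta\le1. \tag{2}$$

**Configurations.** A *particle* is a pair $(u,t)\in\Omega=U\times\{0,\dots,L-1\}$, made of a site and a height. Two particles are adjacent in three cases:

- they have the same height and adjacent sites;
- they have the same site and consecutive heights;
- they both have height zero.

A *configuration* is a tuple $x=((u_i,t_i))_{i\le R}\in\Omega^R$. Two configurations $x,y$ are *neighbours* if, for every $i$, the particles $x_i$ and $y_i$ are equal or adjacent.

**Summaries.** Put $\Gamma=rR\Delta^r$ and $q=4^\Gamma$. Let $b$ be the least perfect square with $2^b\ge|U|$. Choose colourings $c_1,\dots,c_b:U\to[q]$ such that any two distinct sites share a colour in at most $b/\Gamma$ of them. A greedy search in $[q]^b$ succeeds, because each chosen word excludes at most $2^bq^{b-b/\Gamma}=2^{-b}q^b$ words. Define $z_j(x)\in\{0,\dots,r\}^q$ by
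$$z_j(x)_a=\max_{i\le R}\ \min\Big\{t_i,\ \big(r-\operatorname{dist}(u_i,c_j^{-1}(a))\big)_+\Big\},\qquad a\in[q], \tag{3}$$
where the distance to the empty set is infinite.

**Lifting.** Let $\mathbb T$ be the graph on $\{0,\dots,r\}^q$ that joins points at $\ell_\infty$-distance one, and let $\mathcal E$ be its edge set. For $z\in\mathbb T$, let $F_z$ be the family of sets $w\subset\mathcal E$ whose set of odd-degree vertices is $\{0\}\triangle\{z\}$. As $\mathbb T$ is connected, these families are cosets of its cycle space and all have the same size. With $v_0=(1,0)$ and $v_1=(\kappa,\sqrt{1-\kappa^2})$, set
$$\psi(w)=\bigotimes_{e\in\mathcal E}v_{\mathbf 1\{e\in w\}},\qquad\text{so that}\qquad\langle\psi(w),\psi(w')\rangle=\kappa^{|w\triangle w'|}. \tag{4}$$

> **Algorithm 1** (one draw from $P$).
> 1. Draw a configuration $x$ uniformly in $\Omega^R$.
> 2. For $j=1,\dots,b$, draw $w_j$ uniformly in $F_{z_j(x)}$, independently.
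> 3. Output $\Xi(x)=b^{-1/2}\big(\psi(w_1),\dots,\psi(w_b)\big)$.

The output is a rational point of $\mathcal K_d$, with $d=b\,2^{|\mathcal E|}$. Since $L$, $R$, $q$ and $|\mathcal E|$ do not depend on $G$, we have $d=O(\log m)$. The algorithm has at most $(L|U|)^R2^{|\mathcal E|b}$ equally likely outcomes. This number is both polynomial in $m$ and $2^{O(d)}$, so all outcomes can be listed.

### 4.2 Application to robust Wasserstein GANs

Suppose that a generator can be trained and sampled in time $2^{O(d)}$. Projecting its draws on the unit ball and using (1) turns it into an efficient estimator with almost the same error. Theorem 6 thus applies to every such training procedure, whatever its loss or architecture. For the MoM loss itself, the standard hypothesis suffices.

**Corollary 9.** *Assume SSE, and fix the block size $B=n/K$. No polynomial-time algorithm approximates $\mathcal L_{\mathbf X}(\nu)$ within any constant factor, even when $\mathbf X$ is an i.i.d. sample from $\nu$.*

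## 5 Conclusion and perspectives

MoM converts the concentration of the inliers into robustness. Under Unique SSE, efficient estimators cannot do so in the worst case, and the contaminated empirical measure is optimal among them. An efficient method with a better guarantee must use more than a constant bound on $\sigma(\mu)$.

The lower bounds are conditional, and we have not derived Theorem 6 from SSE alone or from $\mathrm{NP}\not\subset\mathrm{BPP}$. They concern fixed $\tau$ and $\sigma$, in a dimension that is very large in terms of these constants. They do not cover the sublinear numbers of outliers also studied in [1]. Finally, the reference law in part 2 of Theorem 6 need not be concentrated, so that statement does not address two concentrated laws.

## References

[1] G. Staerman, P. Laforgue, P. Mozharovskyi, F. d'Alché-Buc. When OT meets MoM: Robust estimation of Wasserstein distance. AISTATS, 2021.

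[2] M. Arjovsky, S. Chintala, L. Bottou. Wasserstein generative adversarial networks. ICML, 2017.

[3] Y. Balaji, R. Chellappa, S. Feizi. Robust optimal transport with applications in generative modeling and domain adaptation. NeurIPS, 2020.

[4] D. Mukherjee, A. Guha, J. Solomon, Y. Sun, M. Yurochkin. Outlier-robust optimal transport. ICML, 2021.

[5] S. Nietert, R. Cummings, Z. Goldfeld. Robust estimation under the Wasserstein distance. arXiv:2302.01237.

[6] S. Nietert, Z. Goldfeld, S. Shafiee. Robust distribution learning with local and global adversarial corruptions. COLT, 2024.

[7] Y. Xu, Z. Chen, J. Huang. Wasserstein filtering: A sample selection method for robust distribution learning. arXiv:2608.13418.

[8] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Being robust (in high dimensions) can be practical. ICML, 2017.

[9] J. Steinhardt, M. Charikar, G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. ITCS, 2018.

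[10] S. Hopkins, J. Li. How hard is robust mean estimation? COLT, 2019. arXiv:1903.07870.

[11] P. Raghavendra, D. Steurer. Graph expansion and the unique games conjecture. STOC, 2010.

[12] P. Raghavendra, D. Steurer, M. Tulsiani. Reductions between expansion problems. CCC, 2012.

[13] A. Louis, P. Raghavendra, S. Vempala. The complexity of approximating vertex expansion. FOCS, 2013.

[14] N. Alon, R. Boppana, J. Spencer. An asymptotic isoperimetric inequality. Geom. Funct. Anal., 1998.

[15] A. Naor. Comparison of metric spectral gaps. Anal. Geom. Metr. Spaces, 2014.

[16] M. Farhadi, A. Louis, M. Singh, P. Tetali. $\lambda_\infty$ and maximum variance embedding: Measuring and optimizing connectivity of a graph metric. arXiv:2003.05582.

[17] G. Lugosi, S. Mendelson. Near-optimal mean estimators with respect to general norms. Probab. Theory Relat. Fields, 2019.

[18] G. Lecué, M. Lerasle, T. Mathieu. Robust classification via MOM minimization. Machine Learning, 2020.

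[19] O. Reingold, S. Vadhan, A. Wigderson. Entropy waves, the zig-zag graph product, and new constant-degree expanders. Ann. of Math., 2002.

[20] G. Arzhantseva, E. Guentner, J. Špakula. Coarse non-amenability and coarse embeddings. Geom. Funct. Anal., 2012.

[21] I. Dinur. The PCP theorem by gap amplification. J. ACM, 2007.

# Supplementary Material

## A Technical Proofs

### A.1 Proof of Proposition 4

If $\xi=0$, then $\mu$ is a point mass and the claim is clear. Otherwise, let $Y_k(\phi)$ be the average of $\phi-\mu(\phi)$ over block $k$ before contamination. The function $\chi(s)=\min\{1,(2s/\xi-1)_+\}$ is $2/\xi$-Lipschitz, and $\mathbf 1\{s\ge\xi\}\le\chi(s)\le\mathbf 1\{s>\xi/2\}$. Put
$$\Psi=\sup_{\phi\in\mathcal B_L}\frac1K\sum_k\chi(Y_k(\phi)).$$
Chebyshev's inequality, symmetrization and contraction give, with independent random signs $e_k$,
$$\mathbb E\Psi\le\frac{4\sigma(\mu)^2K}{n\xi^2}+\frac4\xi\,\mathbb E\sup_{\phi}\frac1K\sum_ke_kY_k(\phi).$$
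Split the last sum according to the signs. Jensen's inequality and $\mathcal B_L=-\mathcal B_L$ bound the expected supremum of each part by $w_n(\mu)$. Hence $\mathbb E\Psi\le\gamma/2$, and McDiarmid's inequality gives $\Psi<\gamma$ with the stated probability.

On that event, for every $\phi$, fewer than $K/2$ blocks of the contaminated sample have an average of at least $\mu(\phi)+\xi$. Applying this to $\phi$ and $-\phi$ yields $|\mathrm{MoM}_{\mathbf X}[\phi]-\mu(\phi)|\le\xi$ on all of $\mathcal B_L$, which implies the claim. ∎

### A.2 Proof of Proposition 5

The size and running time were checked in Section 4.1. In a Yes instance, put $S^+=S\times[k]$. Since $H$ preserves $S^+$, the walk $Z$ leaves $S^+$ with probability $\Phi(S)\le\eta$.

Set $U'=U$ in a No instance and $U'=U\setminus S^+$ in a Yes instance. Let $\Omega'=U'\times\{0,\dots,L-1\}$, and let $\mu$ be the law of $\Xi(x)$ for $x$ uniform in $(\Omega')^R$. In a No instance, $P=\mu$. In a Yes instance, $P=(1-p)\mu+pQ$, where $Q$ comes from the configurations with a site in $S^+$.

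We prove claims 1 and 3 together, by showing that $\sigma(\mu)\le\varepsilon$. In Lemmas 10 and 11, $G$ is a No instance or a Unique Yes instance. We denote by $Z'$ the walk on $U'$ that follows $Z$, but stays in place when $Z$ would leave $U'$.

**Lemma 10.** *Let $N\ge2/(\eta\delta^2)$. Let $u$ be uniform in $U'$, and let $u'$ be one step of $Z'$ from $u$. If $h:U'\to[0,1]$ satisfies $\mathbb Eh(u)\le M\delta$, then*
$$\mathbb Eh(u)^2\le\mathbb E|h(u)-h(u')|+36M^2\eta\delta .$$

*Proof.* Extend $h$ by zero to $U$. Inner products on $U$ and $V$ refer to the uniform probability measures. Let $\bar h(v)$ be the average of $h$ on $\{v\}\times[k]$, and let $A$ be the walk matrix of $G$.

Form a random set $T$ by including each vertex $v$ independently with probability $\bar h(v)/(2M)$. In a Yes instance, $T$ avoids $S$. If $|T|\le\delta N$, we can enlarge $T$ to size $\delta N$, still avoiding $S$, and conclude that $\langle\mathbf 1_T,A\mathbf 1_T\rangle\le\eta\delta$. The mean and variance of $|T|$ are at most $\delta N/2$, so $\mathbb P(|T|>\delta N)\le2/(\delta N)\le\eta\delta$. Therefore
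$$\langle\bar h,A\bar h\rangle\le4M^2\,\mathbb E\langle\mathbf 1_T,A\mathbf 1_T\rangle\le8M^2\eta\delta .$$

Let $J$ average over the second coordinate of $U$. Then $\|H-J\|\le1/4$, so
$$Z-J\,\mathrm{Rot}\,J=(H-J)\,\mathrm{Rot}\,H+J\,\mathrm{Rot}\,(H-J)$$
has norm at most $1/2$. Since $\langle h,J\,\mathrm{Rot}\,Jh\rangle=\langle\bar h,A\bar h\rangle$, we get
$$2\langle h,h\rangle-2\langle h,Zh\rangle\ge\langle h,h\rangle-16M^2\eta\delta .$$
The left side is the mean squared increment of $h$ along a stationary step of $Z$. Steps with exactly one endpoint in $U'$ have probability at most $2\eta\delta$. Remove them, bound the remaining squares by absolute values, and divide by $|U'|/|U|\ge1/2$. ∎

The next lemma is the main step. Lemma 10 only applies to functions of very small mean. Symmetry will force most martingale increments of a Lipschitz function to be of this kind.

**Lemma 11.** *Let $f:(\Omega')^R\to[0,1]$ be invariant under permutations of the particles, with $|f(x)-f(y)|\le\theta$ for all neighbours $x,y$. Under the uniform law, $\operatorname{Var}f\le27\theta$.*

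*Proof.* **Step 1: one particle.** Draw $\omega$ uniformly in $\Omega'$, and obtain $\omega'$ as follows:

- with probability $1/2$, move the site by $Z'$;
- with probability $1/4$, raise the height by one, staying in place at the top;
- with probability $1/4$, lower the height by one, or resample the site uniformly in $U'$ if the height is zero.

For $g:\Omega'\to[0,1]$, let $\mathcal D(g)=\mathbb E|g(\omega)-g(\omega')|$. With $u,\tilde u$ independent and uniform in $U'$, put
$$a_1=\mathbb E\sum_{t=0}^{L-2}|g(u,t+1)-g(u,t)|,\qquad a_0=\mathbb E|g(u,0)-g(\tilde u,0)| .$$
Then $\mathcal D(g)\ge a_1/(2L)+a_0/(4L)$. Joining two independent particles through height zero gives
$$\operatorname{Var}g\le\mathbb E|g-\mathbb Eg|\le2a_1+a_0\le4L\,\mathcal D(g). \tag{5}$$

Suppose that $\mathcal D(g)\le M\delta/(4L^2)$. By (5), the function $h=|g-\mathbb Eg|$ has mean at most $M\delta$ on each of the $L$ layers of constant height. Applying Lemma 10 to each layer and averaging gives
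$$\operatorname{Var}g\le2\mathcal D(g)+36M^2\eta\delta. \tag{6}$$

**Step 2: interpolation.** Join distinct adjacent particles of $\Omega'$ by segments of length one. This gives a connected metric graph $\bar\Omega$, with path distance $\bar d$. Draw $(\omega,\omega')$ as above, and an independent $s$ uniform in $[0,1]$. Let $Y$ be the point at distance $s$ from $\omega$ on the segment to $\omega'$, with $Y=\omega$ if $\omega'=\omega$.

For a Lipschitz function $g:\bar\Omega\to[0,1]$, put $I(g)=\mathbb E|\partial_sg(Y)|$. Integration along each segment shows that $\mathcal D(g)\le I(g)$ and $\mathbb E|g(Y)-g(\omega)|\le I(g)$. Hence $\operatorname{Var}g(Y)\le2\operatorname{Var}g(\omega)+2I(g)$. By (5) and (6),
$$\operatorname{Var}g(Y)\le10L\,I(g)\quad\text{in all cases}, \tag{7}$$
$$\operatorname{Var}g(Y)\le6I(g)+72M^2\eta\delta\quad\text{if }\ I(g)\le\frac{M\delta}{4L^2}. \tag{8}$$

**Step 3: symmetry.** By moving all particles simultaneously along shortest paths, we see that $f$ is $\theta$-Lipschitz for the distance $\max_i\bar d(x_i,y_i)$. The formula
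$$\bar f(y)=\min\Big\{1,\ \min_{x\in(\Omega')^R}\big[f(x)+\theta\max_i\bar d(x_i,y_i)\big]\Big\}$$
extends it to a symmetric $\theta$-Lipschitz function $\bar\Omega^R\to[0,1]$.

Take independent copies $(\omega_i,\omega_i',s_i,Y_i)$, $i\le R$, of the variables in Step 2, and define
$$g_i(y)=\mathbb E\big[\bar f(Y_1,\dots,Y_{i-1},y,Y_{i+1},\dots,Y_R)\ \big|\ Y_1,\dots,Y_{i-1}\big].$$
The martingale decomposition of the variance reads
$$\operatorname{Var}\bar f(Y_1,\dots,Y_R)=\sum_{i=1}^R\mathbb E\big[\operatorname{Var}_{Y_i}g_i(Y_i)\big]. \tag{9}$$

Fix $Y_1,\dots,Y_{i-1}$ and the pairs $(\omega_j,\omega_j')$ for $j\ge i$. Then $\bar f$ is a $\theta$-Lipschitz function of $(s_i,\dots,s_R)$ for the $\ell_\infty$ norm. By Rademacher's theorem, $\sum_{j\ge i}|\partial_{s_j}\bar f|\le\theta$ almost everywhere. By symmetry, these $R-i+1$ terms have the same expectation given $Y_1,\dots,Y_{i-1}$. Jensen's inequality therefore gives
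$$I(g_i)\le\mathbb E\big[|\partial_{s_i}\bar f|\ \big|\ Y_1,\dots,Y_{i-1}\big]\le\frac\theta{R-i+1}$$
for every value of the conditioning variables. The same argument without conditioning gives
$$\mathbb E\,I(g_i)\le\mathbb E|\partial_{s_i}\bar f|\le\frac\theta R .$$

**Step 4: summation.** At most $R/L$ indices satisfy $R-i+1\le R/L$. By (7), they contribute at most $10\theta$ to (9).

For every other index, (2) and the choice of $M$ give
$$I(g_i)\le\frac LR\le\frac{2L\delta}\tau=\frac{M\delta}{4L^2}.$$
By (8), these indices contribute at most $6\theta+72M^2\eta\,\delta R\le7\theta$.

Thus $\operatorname{Var}\bar f(Y_1,\dots,Y_R)\le17\theta$. Finally, $|\bar f(Y_1,\dots,Y_R)-f(\omega_1,\dots,\omega_R)|\le\theta$, so $\operatorname{Var}f\le(\sqrt{17\theta}+\theta)^2\le27\theta$. ∎

We now turn to the Euclidean stage. The next lemma holds for every graph $G$.

**Lemma 12.** *The law of $\Xi(x)$ is invariant under permutations of the particles of $x$. Moreover:*

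1. *If $x,y$ are neighbours, then $\Xi(x)$ and $\Xi(y)$ can be coupled at distance at most $D\theta$.*
2. *For every fixed $x$ and every $\phi\in\mathcal B_L$, one has $\operatorname{Var}\phi(\Xi(x))\le b^{-1/2}$.*
3. *Suppose that $x$ has a particle $(u,t)$ with $t\ge r$, and that $u$ is at distance at least $r$ from every site of $y$. Then all possible values of $\Xi(x)$ and $\Xi(y)$ satisfy $\|\Xi(x)-\Xi(y)\|\ge D(1-2/r)$.*

*Proof.* The invariance is clear from (3).

(1) The minimum in (3) changes by at most one between adjacent particles. In particular, it vanishes at height zero whatever the site. So $z_j(x)$ and $z_j(y)$ are either equal or joined by an edge $e$ of $\mathbb T$. In the second case, $w\mapsto w\triangle\{e\}$ is a bijection from $F_{z_j(x)}$ to $F_{z_j(y)}$. Couple each $w_j$ through this bijection or through the identity. By (4), the squared distance is at most $2(1-\kappa)=D^2\theta^2$.

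(2) View $\phi(\Xi(x))$ as a function $F(\mathbf w)$ of the independent variables $\mathbf w=(w_1,\dots,w_b)$. Put $s=b^{-1/4}$, and let $d_H$ count the positions in which two tuples differ. Then
$$|F(\mathbf w)-F(\mathbf w')|\le\sqrt{\frac{2d_H(\mathbf w,\mathbf w')}b}\le s+\frac{d_H(\mathbf w,\mathbf w')}{2sb}.$$
So $\tilde F(\mathbf w)=\min_{\mathbf w'}\{F(\mathbf w')+d_H(\mathbf w,\mathbf w')/(2sb)\}$ satisfies $0\le F-\tilde F\le s$. Changing one position changes $\tilde F$ by at most $1/(2sb)$. The Efron–Stein inequality gives $\operatorname{Var}\tilde F\le1/(4s^2b)=s^2/4$. Both $\tilde F$ and $F-\tilde F$ thus have standard deviation at most $s/2$, and $\operatorname{Var}F\le s^2$.

(3) At most $R\Delta^r$ sites lie at distance less than $r$ from a site of $y$, and $u$ is not one of them. For all but at most $R\Delta^rb/\Gamma=b/r$ indices $j$, none of them has the colour $a=c_j(u)$. For such $j$ we have $z_j(x)_a=r$ and $z_j(y)_a=0$.

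Take $w\in F_{z_j(x)}$ and $w'\in F_{z_j(y)}$. The odd-degree vertices of $w\triangle w'$ are exactly $z_j(x)$ and $z_j(y)$. This edge set therefore contains a path between them, and $|w\triangle w'|\ge r$. By (4),
$$\langle\Xi(x),\Xi(y)\rangle\le1/r+\kappa^r\le2/r .$$
The distance is at least $D\sqrt{1-2/r}\ge D(1-2/r)$. ∎

**Proof of claims 1 and 3.** Let $\phi\in\mathcal B_L$, normalized to have minimum zero on $\mathcal K_d$. By Lemma 12, the function $f(x)=\mathbb E[\phi(\Xi(x))]/D$ satisfies the assumptions of Lemma 11. Conditioning on $x$ gives
$$\operatorname{Var}_\mu(\phi)\le27D^2\theta+b^{-1/2}\le55\theta\le\varepsilon^2$$
as soon as $G$ is large enough that $b^{-1/2}\le\theta$.

**Proof of claim 2.** The entries of $Z$ are multiples of $1/\Delta$. Hence at most $\Delta\eta|S^+|$ sites of $S^+$ are adjacent to $U'$. It follows that at most $\Delta^r\eta|S^+|\le|S^+|/r$ sites of $S^+$ are at distance less than $r$ from $U'$.

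Call a particle *deep* if its height is at least $r$ and its site is at distance at least $r$ from $U'$. A fraction $1/r$ of the heights are below $r$. A uniform configuration thus contains a non-deep particle with site in $S^+$ with probability at most $2R\delta/r\le2/r$. By (2), it contains a deep particle with probability at least $p-2/r\ge\tau-3/r$.

On that event, part 3 of Lemma 12 applies to every $y\in(\Omega')^R$, so $\rho_\mu(\Xi(x))\ge D(1-2/r)$. Since $\rho_\mu\in\mathcal B_L$ and $\mu(\rho_\mu)=0$,
$$\mathcal W(P,\mu)\ge P(\rho_\mu)\ge D(\tau-3/r)(1-2/r)\ge\tau D-4D/r\ge\tau D-\varepsilon .\qquad∎$$

### A.3 Proof of Theorem 6

Apply Proposition 5 with $\varepsilon=\min\{\sigma,(1-c)\tau/10\}$, and let $\delta$ be given by the hypothesis for the resulting $\eta$. Graphs with boundedly many vertices can be handled by enumeration. We must have $\delta\le2\eta$. Indeed, a random set of $\delta N\ge2$ vertices satisfies $\mathbb E[1-\Phi]\ge\delta/2$, so otherwise there would be no large No instance and the problem would be easy.

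Given $G$, build $P$ and run the assumed algorithm on draws from $P$. This takes time $2^{O(d)}=\operatorname{poly}(m)$.

**Part 2.** Take $\nu=P$. In a No instance, the inlier law $\mu=P$ is admissible and $\mathcal W(\mu,\nu)=0$. In a Unique Yes instance, the law $\mu$ of Proposition 5 is admissible and $\mathcal W(\mu,\nu)\ge\tau D-\varepsilon>c\tau D$. An estimate within $c\tau D/2$ separates the two cases.

**Part 1.** Comparing $\hat\mu$ with $P$ would only exclude $c<1/2$. To reach every $c<1$, we show that any improvement on $\tau D$ yields a score that correlates with being an outlier.

Projecting $\hat\mu$ on the unit ball does not increase its error. By increasing $c$ slightly at the outset, we may also assume that its atoms and weights are rational. Use linear programming to find a coupling $(X,X')$ of $P$ and $\hat\mu$ whose cost is within $\varepsilon$ of the optimum. Define
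$$\ell(x)=\mathbb E\big[\|X-X'\|\ \big|\ X=x\big]\in[0,2],\qquad dP'=\Big(1+\frac{\ell-P(\ell)}2\Big)\,dP .$$
Then $P'$ is a probability measure, and
$$\mathcal W(P',P)=\frac12\sup_{\phi\in\mathcal B_L}\operatorname{Cov}_P(\ell,\phi). \tag{10}$$
This value can be computed to any fixed accuracy in polynomial time.

In a No instance, the Cauchy–Schwarz inequality gives $\mathcal W(P',P)\le\varepsilon/2$, whatever $\hat\mu$ is.

Now consider a Unique Yes instance on which $\mathcal W(\hat\mu,\mu)\le c\tau D$. Let $\hat\mu_0$ and $\hat\mu_1$ be the images of $\mu$ and $Q$ under the conditional law of $X'$ given $X$, so that $\hat\mu=(1-p)\hat\mu_0+p\hat\mu_1$. Put $\ell_0=\mu(\ell)$ and $\ell_1=Q(\ell)$.

The part of the coupling issued from $\mu$ could be replaced with an optimal coupling of $\mu$ and $\hat\mu_0$. Near-optimality therefore gives
$$(1-p)\,\mathcal W(\hat\mu_0,\mu)\ge(1-p)\ell_0-\varepsilon .$$
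Choose $\phi\in\mathcal B_L$ with $\mu(\phi)=0$ and $\hat\mu_0(\phi)=\mathcal W(\hat\mu_0,\mu)$, and set $g=\max(\phi,\rho_\mu)\in\mathcal B_L$. We have
$$\mu(g)=\mu(\phi_+)\le\sigma(\mu)\le\varepsilon,\qquad \hat\mu_1(\rho_\mu)\ge Q(\rho_\mu)-\ell_1,\qquad pQ(\rho_\mu)\ge\tau D-\varepsilon .$$
Consequently,
$$c\tau D\ge\hat\mu(g)-\mu(g)\ge(1-p)\hat\mu_0(\phi)+p\,\hat\mu_1(\rho_\mu)-\varepsilon\ge(1-p)\ell_0-p\ell_1+\tau D-3\varepsilon .$$
Since $p\le1/2$, this implies
$$p(\ell_1-\ell_0)\ge(1-c)\tau D-3\varepsilon>0 . \tag{11}$$

Let $O\in\{0,1\}$ indicate that $X$ was drawn from the component $Q$. Then
$$0\le DO-\rho_\mu(X)\le D,\qquad \mathbb E[DO-\rho_\mu(X)]\le\varepsilon . \tag{12}$$
Moreover, $\operatorname{Cov}(\ell(X),O)=p(1-p)(\ell_1-\ell_0)$. Combining (11) and (12) with $|\ell-P(\ell)|\le2$ and $D^2=2$, we get
$$\operatorname{Cov}_P(\ell,\rho_\mu)\ge\frac D2\big((1-c)\tau D-3\varepsilon\big)-2\varepsilon\ge(1-c)\tau-5\varepsilon\ge5\varepsilon .$$
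By (10), $\mathcal W(P',P)\ge5\varepsilon/2$. Computing this distance thus separates the two cases, which contradicts Unique SSE. The test never errs on No instances, so the argument applies to any constant probability of success. ∎

### A.4 Proof of Theorem 7

We proceed as in Section A.3, using only claims 1 and 2 of Proposition 5.

For part 1, keep the same $\varepsilon$ and take $\nu=P$. In a No instance, the second property with $\mu=Q=P$ gives $\hat U\le c\tau D$. In a Yes instance, the first property gives $\hat U\ge\tau D-\varepsilon>c\tau D$. Each conclusion holds with probability at least $2/3$, which contradicts SSE.

For part 2, observe that (12) holds in every Yes instance. It gives $\mathbb E(DO-\rho_\mu(X))^2\le D\varepsilon$, so that
$$\sigma(P)\ge D\sqrt{p(1-p)}-\sqrt{D\varepsilon},\qquad\text{with}\quad\tau-\varepsilon/D\le p\le\tau .$$
Apply the reduction with $\tau$ close enough to $1/2$ and $\varepsilon\le\sigma$ small enough. Yes instances then have $\sigma(P)\ge D/2-\sigma$, while No instances have $\sigma(P)\le\sigma$. ∎

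### A.5 Proof of Corollary 9

Apply Proposition 5 with $\tau=1/(4B)$, and take $\nu=P$. Draw $n=2^{O(d)}$ points from $P$, enough to ensure $w_n(P)\le\varepsilon$.

In a No instance, Proposition 4 with $\gamma=1/2$ gives $\mathcal L_{\mathbf X}(P)\le(4\sqrt{2B}+64)\,\varepsilon$ with high probability.

In a Yes instance, each block contains a draw from $Q$ with probability at most $1/4$. With high probability, most blocks contain none, and then $\mathrm{MoM}_{\mathbf X}[-\rho_\mu]=0$. Hence
$$\mathcal L_{\mathbf X}(P)\ge P(\rho_\mu)\ge\frac D{4B}-\varepsilon .$$
The ratio of these two bounds exceeds any given constant when $\varepsilon$ is small enough. ∎
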